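\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathrm{negl}}

\title{A sharp module size threshold for the stability of single linkage\\ in high-dimensional graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graphical Lasso splits the variables into modules by cutting a single linkage dendrogram. The heights of this dendrogram are known to be stable, but this does not tell whether the modules are. We show that the answer depends on the size $b$ of the modules, and only logarithmically on the number $p$ of variables. When $k$ of $n$ Gaussian observations are replaced, the threshold is $kb\asymp n$, up to logarithmic factors. Below it, for every covariance matrix with smallest eigenvalue bounded from below, all the cuts of the dendrogram are simultaneously reproduced with adjusted Rand index close to one. No sparsity, separation or true block structure is needed. Above it, a cut can be nearly disjoint from every cut of the perturbed dendrogram. We then turn to the open question of single linkage followed by model selection. Below the threshold, any selection rule is stable exactly when the dimension that it selects is, and we give sufficient conditions for penalized likelihood. In general the answer is negative: replacing $\log^2 n$ observations can change almost all the pairs grouped by BIC.
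\end{abstract}

\section{Introduction}

A group of genes or stocks found by a statistical method is worth interpreting only if it would be found again after a small change in the data. This is a demanding requirement in network inference, where the output is discrete and there are many more variables than observations.

In Gaussian graphical models, groups of variables appear through the Graphical Lasso \cite{FHT}. By \cite{WFS,MH}, its solution for a sample covariance matrix $S$ and a penalty $\lambda$ is obtained in two steps:
\begin{enumerate}
\item[Step 1] Form the partition $\Pi_\lambda$ into the connected components, or \emph{modules}, of the graph $\{|S_{ij}|>\lambda\}$;
\item[Step 2] Solve one smaller problem inside each module.
\end{enumerate}
The family $(\Pi_\lambda)$ is the single linkage dendrogram \cite{TWS}. Devijver and Gallopin \cite{DG} choose the cut by penalized likelihood, with a constant calibrated by the slope heuristic \cite{BM}.

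Devijver, Gallopin and Molinier \cite{DGM} argue that this procedure is stable without the resampling used in methods such as \cite{MB}. Building on \cite{CM}, they prove that replacing one observation moves the heights of the dendrogram by $O_{\P}(p/n)$. The stability of the modules themselves, measured by the adjusted Rand index (ARI), is supported by their experiments. They leave open the stability of single linkage combined with a model selection criterion.

No bound on heights can settle this alone. A dendrogram has $p-1$ merges, and when $p$ is large, a huge number of them occur within $1/n$ of a given level. One of them may join two large modules, and many small ones may percolate. Moreover, the cut is chosen from the data, so it may fall precisely where this happens.

The closest results come from probability. A merge height is a max-min statistic. The anti-concentration bounds of \cite{PT} for such statistics grow with the number of rows of the array, which here is a number of paths. The noise needed to change the components of the critical Erd\H os--R\'enyi graph was found in \cite{LP}, and for the minimum spanning tree of the complete graph in \cite{IP}. For independent edges, the derivative of a connection probability is controlled by the square root of the explored volume \cite{New,OS}. This was extended in \cite{DM} to stationary Gaussian fields, by exploring their white noise. These results do not apply to a sample covariance matrix with $p\gg n$, whose entries are functions of only $np$ variables and have no joint density. Deleting one of the clustered objects, as in \cite{LHBP}, is a different perturbation.

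Our main finding is that \textbf{modules of size $b$ withstand the replacement of about $n/b$ observations, and in general no more}. We prove the following results.
\begin{itemize}
\item If $kb\log^{15}(np)=o(n)$, then all the cuts with modules of size at most $b$ are simultaneously stable. The instability of any selection rule then equals, up to $o(1)$, the relative change in the selected dimension (Theorem \ref{thm:main}). This gives sufficient conditions for penalized likelihood (Theorem \ref{thm:select}).
\item The threshold is sharp up to logarithmic factors (Theorem \ref{thm:sharp}). Beyond it, penalized likelihood can push the cut to an unstable level, so that the full method is not stable in general (Theorem \ref{thm:bic}).
\end{itemize}

Section \ref{sec:theory} proves the positive results. Section \ref{sec:examples} constructs the unstable examples, and Section \ref{sec:disc} discusses what remains open.

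\section{Theoretical results for the stability of the modules}\label{sec:theory}

Let $Y$ be an $n\times p$ matrix with independent $\mathcal N_p(0,\Sigma)$ rows. We assume only that
\[
\Sigma_{jj}=1\ \text{ for all }j,\qquad \Sigma\succeq\sigma^2I\ \text{ for some }\sigma>0 .
\]
Let $\tilde Y$ be obtained by replacing $k\ge1$ given rows by independent copies. The matrices $S,\tilde S$ are either the sample covariance matrices $Y^\top Y/n$, $\tilde Y^\top\tilde Y/n$, or the corresponding correlation matrices. Their single linkage partitions are $\Pi_\lambda$ and $\tilde\Pi_\lambda$.

\begin{defi}
We identify a partition with the set of unordered pairs that it groups together. Thus $\Pi\subset\Pi'$ means that $\Pi$ refines $\Pi'$, and $|\Pi|=\sum_B\binom{|B|}2$, summed over the modules, is the \emph{dimension} of the block-diagonal model. With $0/0=0$, we set
\[
d(\Pi,\Pi')=\frac{|\Pi\triangle\Pi'|}{|\Pi\cup\Pi'|},\qquad
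d_{\dim}(\Pi,\Pi')=\frac{\big||\Pi|-|\Pi'|\big|}{\max(|\Pi|,|\Pi'|)} .
\]
\end{defi}

Both are Jaccard distances, the second between the intervals $[0,|\Pi|]$ and $[0,|\Pi'|]$, so both satisfy the triangle inequality. We have $d_{\dim}\le d$, with equality for nested partitions. The definition of the ARI gives
\[
1-\mathrm{ARI}=\frac{|\Pi\triangle\Pi'|}{|\Pi|+|\Pi'|-2|\Pi||\Pi'|/\binom p2},
\]
which is $(1+o(1))\,d/(2-d)$ when the modules have size $o(p)$.

Fix $1\le b\le p$, and put
\[
\ell=\log(np),\qquad \eps=\Big(\frac{kb\,\ell^{15}}{n}\Big)^{1/2},\qquad \delta=C_0\frac{\sqrt k\,\ell^2}{n}.
\]
The positive constants $C_0,C,c$ depend only on $\sigma$, and $C,c$ may change from line to line. Theorem \ref{thm:main} is trivial unless $\eps$ is small, so we assume $\eps\le c$ in its proof and in Propositions \ref{prop:few}--\ref{prop:two}. In particular, $\ell$ and $n/\ell^{15}$ are as large as we wish.

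Let $K$ be a large absolute constant. A quantity is \emph{negligible}, written $\negl$, if it is at most $C(np)^{a-K/2}$ with $a$ absolute and independent of $K$. This class is stable under multiplication by a fixed power of $np$. We choose $K$ so that all the negligible quantities below are $O(1/n)$.

\subsection{Sensitivity of one module to the level}

Write the columns of $Y$ as $Y_v=X_v+\sigma\xi_v$. Here the $\xi_v$ are independent standard Gaussian vectors of $\mathbb R^n$, independent of $X$. We use three scales and a lowest level:
\[
\tau=\frac{\ell}{n},\qquad H=\frac1{\sqrt{n\ell}},\qquad h=\frac{H}{K\ell},\qquad t_*=\frac1{2\sqrt n}.
\]
For the proof only, we smooth the weights. Let $g(x)=1/(1+e^{-x})$, and attach to the pairs $e$ independent variables $\zeta_e$ with distribution function $g$. Put
\[
R_e=(S_e^2+\tau^2)^{1/2},\qquad W_e=R_e+\tau\zeta_e .
\]
Let $P_t$ be the partition into components of the graph $\{W_e>t\}$. Write $B_i(t)$ for the block of $i$, and $N_i(t)$ for its size. Bernstein's inequality gives $\|S-\tilde S\|_{\max}\le C(\sqrt{k\ell}+\ell)/n$ outside an event of negligible probability. We can therefore choose $C_0$ so that, outside such an event,
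\begin{equation}\label{eq:close}
\big|W_e-|S_e|\big|\le\delta/4\quad\text{and}\quad\big|W_e-|\tilde S_e|\big|\le\delta/4\qquad\text{for all }e .
\end{equation}

Let $\mathcal G$ be the event that $|\zeta_e|\le K\ell$ for all $e$ and that, for all $u,v$,
\[
\Big|\frac{\langle\xi_u,\xi_v\rangle}n-\ind{u=v}\Big|+\Big|\frac{\langle\xi_u,Y_v\rangle}{\sigma n}-\ind{u=v}\Big|+\Big|\frac{|Y_v|^2}n-1\Big|\le C\sqrt{\frac\ell n}.
\]
By Bernstein's inequality again, $\P(\mathcal G^c)\le Cp^2(np)^{-K}$. Let $\partial_{vw}$ be the derivative with respect to $Y_w$ in the direction $\xi_v/\sigma$, with $X$ and the other columns fixed. For both choices of $S$, direct differentiation shows that on $\mathcal G$, for $u,v,v'\ne w$,
\begin{equation}\label{eq:deriv}
\partial_{vw}S_{uw}=\ind{u=v}+O(\sqrt{\ell/n}),\qquad \partial_{vw}\partial_{v'w}S_{uw}=O(1).
\end{equation}
So $\partial_{vw}$ moves one entry of $S$, with a small side effect on a whole row. To control these side effects, we reveal the graph progressively.

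\begin{defi}[Exploration]
Fix a set $\mathcal A$ of seeds, a root $i$, an integer $m\ge2$ and $x\in[0,1]$. The level $t$ is either a constant, or $t=W_{e_0}$ for a fixed pair $e_0\subset\mathcal A\cup\{i\}$. In the second case $e_0$ is not an edge at level $t$, and it is never queried. Put $s=t+x$. If $t<t_*$, nothing is done.

In a breadth-first search, each found vertex $v$ in turn makes the \emph{queries} $(v,w)$ to the vertices $w$ not yet found, in increasing order. We call $v$ the \emph{source} and $w$ the \emph{target}. The answer $\omega$ is $1$ if $W_{vw}$ exceeds the current level, and then $w$ is found. Otherwise it is $0$.
\begin{enumerate}
\item[Phase 1] Search at level $t$ from each seed not yet found, in turn. Let $U$ be the set found.
\item[Phase 2] If $i\notin U$, search from $i$ at level $s$ in the complement of $U$. Stop as soon as $m$ vertices, including $i$, have been found.
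\end{enumerate}
\end{defi}

On $\{t\ge t_*,\ i\notin U\}$, the answers determine whether $N_i(s)\ge m$. Queries are ordered in time. The letter $r$ denotes any query, and $q,q'$ denote queries of Phase 2. Given $(X,Y,t)$ and the earlier answers, $\omega_r$ is a Bernoulli variable with mean $\pi_r$, where $\pi_r=g((R_r-t)/\tau)$ in Phase 1 and $\pi_r=g((R_r-s)/\tau)$ in Phase 2. We also set
\[
\psi_q=2g\big((R_q-s)/h\big).
\]

\begin{prop}\label{prop:few}
With probability at least $1-Cp^2(np)^{-K}$, the event $\mathcal G$ holds and, for every $w$,
\[
\sum_q\pi_q\le C(m+\ell),\qquad \sum_{r\text{ with target }w}\pi_r\le C\ell,\qquad \sum_{q\text{ with target }w}\psi_q\le C\ell .
\]
\end{prop}

\begin{proof}
Along any predictably chosen subsequence of queries, $\exp\sum(\pi_r/2-\omega_r)$ is a supermartingale. There are at most $m$ positive answers in Phase 2, and at most one with target $w$. Markov's inequality gives the first two bounds.

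For the third, fix $w\notin\mathcal A\cup\{i\}$, and condition on $X$, $\zeta$ and $(\xi_u)_{u\ne w}$. This fixes $s$. It also fixes the list of sources that would query $w$ in Phase 2 if all the queries to $w$ were answered by $0$. The actual sources with answer $0$ form an initial segment $J$ of this list. On $\mathcal G$ they satisfy $|S_{uw}|\le s+K\ell\tau\le s+H$. Those with $|S_{uw}|<s-H$ have $\psi\le C(np)^{-K}$. There are at most $p$ initial segments, so it suffices to prove, for a fixed $J$, that
\begin{equation}\label{eq:crowd}
\P\Big(\mathcal G,\ \max_{u\in J}|S_{uw}|\le s+H,\ \#\{u\in J:|S_{uw}|\ge s-H\}\ge C\ell\Big)\le(np)^{-K}.
\end{equation}

Let $j=\lceil K\ell\rceil$. Take $I\subset J$ of size $j$ and signs $a=(a_u)_{u\in I}$. Let $E_{I,a}$ be the set of values of $Y_w$ for which $\mathcal G$ holds, $\max_J|S_{uw}|\le s+H$, and $a_uS_{uw}\ge s-H$ for $u\in I$. Translate this set by $(4H/\sigma)\sum_{u\in I}a_u\xi_u$. By the definition of $\mathcal G$, each $S_{uw}$ changes by
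\[
4Ha_u\ind{u\in I}+O\big(Hj\sqrt{\ell/n}\big),
\]
and the error is smaller than $H$. After translation, $I$ is therefore the set of $u\in J$ with $|S_{uw}|>s+2H$, and $a$ gives the signs of these entries. Hence the translated sets are disjoint.

On $\mathcal G$, the translation decreases the Gaussian log-density by at most $Cj(H\sqrt{n\ell}+H^2n)\le C_1j$. It follows that $\sum_{I,a}\P(E_{I,a})\le e^{C_1j}$. If the count in \eqref{eq:crowd} is at least $e^{C_1+1}j$, then $Y_w$ lies in at least $e^{(C_1+1)j}$ of the sets $E_{I,a}$. This has probability at most $e^{-j}$, which proves \eqref{eq:crowd}.
\end{proof}

We call the event of Proposition \ref{prop:few} the \emph{good event}. All the variables integrated below have $L^2$ norms bounded by $C$ times a fixed power of $np$. By Cauchy--Schwarz, the complement of the good event contributes a negligible amount to their expectations.

For $q=(v,w)$, let $\rho_q=S_q/R_q$, and define
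\[
V_q=h\psi_q\rho_q\,\partial_{vw},\qquad c_{qr}=\frac{V_qR_r}{\tau},\qquad
d_q=\frac{h\psi_q\rho_q}{\sigma^2}\langle\xi_v,\xi_w\rangle-h\,\partial_{vw}(\psi_q\rho_q).
\]
For a fixed pair $(v,w)$, Gaussian integration by parts in $\xi_w$ reads $\E[V_qf]=\E[fd_q]$. Note that $t$ does not depend on $\xi_w$. A fixed sequence of answers determines the queries, and has conditional probability $L=\prod_r\pi_r^{\omega_r}(1-\pi_r)^{1-\omega_r}$. It satisfies
\begin{equation}\label{eq:VL}
V_qL=L\sum_rc_{qr}(\omega_r-\pi_r).
\end{equation}
This suggests defining
\[
Z_q=d_q-\sum_{r<q}c_{qr}(\omega_r-\pi_r),\qquad Z=\sum_qZ_q .
\]
Let $q$ be the query of a given rank in Phase 2, all terms being zero if there is none. Apply \eqref{eq:VL} to the answers before $q$, integrate by parts, and sum over these answers. We get
\begin{equation}\label{eq:stein}
\E[fZ_q]=\E[V_qf]
\end{equation}
for functions $f$ of the data and of the answers before $q$ that are smooth in the data. This identity replaces the martingale property that holds for independent edges.

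\begin{prop}\label{prop:Z}
Outside an event of negligible probability, $|Z|\le C\sqrt{\ell(m+\ell)}$.
\end{prop}

\begin{proof}
\textbf{Pointwise bounds.} We work on the good event and omit negligible errors. Let $q=(v,w)$. If $R_q<s/2$, then $\psi_q\le2(np)^{-K}$, and all terms with the factor $\psi_q$ are negligible. Otherwise $1-\rho_q^2=O(\ell^2/n)$, and the first two derivatives of $\rho_q$ with respect to $S_q$ are $O(\ell^2/\sqrt n)$ and $O(\ell^2)$.

Since $h\sqrt{\ell/n}\le\tau/\ell^2$, \eqref{eq:deriv} gives
\begin{equation}\label{eq:side}
|V_qS_r|\le C\psi_q\tau/\ell^2,\qquad |c_{qr}|\le C\psi_q/\ell^2\qquad(r\ne q).
\end{equation}
Both quantities vanish unless $r$ involves $w$. An earlier query that involves $w$ has target $w$ and answer $0$. By Proposition \ref{prop:few}, the sum in $Z_q$ is thus $O(\psi_q/\ell)$. Also $h|\langle\xi_v,\xi_w\rangle|\le C/\ell$, and $h\,d\psi_q/dR_q=\psi_q(1-\psi_q/2)$. Therefore
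\begin{equation}\label{eq:Zq}
Z_q=-\psi_q(1-\psi_q/2)+O(\psi_q/\ell).
\end{equation}

Let $q'<q$. The vertex $w$ has not yet been a source, so $Z_{q'}$ and $\psi_{q'}$ depend on $Y_w$ only if $q'=(v',w)$ with $v'\ne v$. In that case
\[
Z_{q'}=d_{q'}+\frac h\tau\,\psi_{q'}\rho_{q'}\sum_{r<q'\text{ with target }w}\pi_r\,\frac{S_r}{R_r}\,\partial_{v'w}S_r .
\]
By \eqref{eq:side}, applying $V_q$ to $\log\psi_{q'}$, $\log\pi_r$, $\rho_{q'}$ or $S_r/R_r$ gives $O(\psi_q/\ell^2)$. Moreover $V_q\langle\xi_{v'},\xi_w\rangle=O(\psi_q/\ell)$, $V_q\partial_{v'w}S_{uw}=O(h\psi_q)$, and $h^2/\tau\le\ell^{-4}$. The product rule yields
\[
|V_qZ_{q'}|+|V_q\psi_{q'}|\le C\psi_q\psi_{q'}/\ell^2 .
\]
By the third bound of Proposition \ref{prop:few},
\begin{equation}\label{eq:cross}
\sum_{q'<q}\big(|V_qZ_{q'}|+|V_q\psi_{q'}|\big)\le C\psi_q .
\end{equation}

\textbf{An exponential inequality.} Let $a$ be a large constant, and let $|z|\le z_0$, where $z_0\le1/(6a)$ is a small constant. Put
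\[
y_q=zZ_q-az^2\psi_q,\qquad T_q=\sum_{q'<q}y_{q'},\qquad G(u)=g(u-K\ell).
\]
Since $|G''|\le G'$, we have $G(u+y)\le G(u)+G'(u)(y+2y^2)$ for $|y|\le1$. On the good event, \eqref{eq:Zq} and \eqref{eq:cross} give $|y_q|\le1$, $y_q^2\le Cz^2\psi_q$ and $|V_qT_q|\le C|z|\psi_q$, with $C$ independent of $a$. By \eqref{eq:stein}, $\E[G'(T_q)Z_q]=\E[G''(T_q)V_qT_q]$. Hence
\[
\E\, G(T_q+y_q)-\E\, G(T_q)\le(C-a)z^2\,\E[G'(T_q)\psi_q]+\negl .
\]
Choose $a\ge C$, and sum over the at most $p^2$ ranks. We have $G(0)\le(np)^{-K}$ and $G(K\ell)=1/2$. So for each fixed $z$, outside an event of negligible probability,
\begin{equation}\label{eq:exp}
zZ\le az^2\Psi+K\ell,\qquad\text{where }\Psi=\sum_q\psi_q .
\end{equation}

\textbf{Conclusion.} If $\omega_q=0$, then $R_q\le s+K\ell\tau$ on $\mathcal G$. Then $\psi_q\le1.1$, and $Z_q\le-\psi_q/3$ by \eqref{eq:Zq}. There are at most $m$ other queries in Phase 2, so $\Psi/3\le-Z+Cm$. Taking $z=-z_0$ in \eqref{eq:exp} gives $-Z\le\Psi/6+C\ell$, and thus $\Psi\le C(m+\ell)$. It remains to apply \eqref{eq:exp} with $z=\pm z_0\sqrt{\ell/(m+\ell)}$.
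\end{proof}

The next proposition is a version, for sample covariance matrices, of the square-root inequalities of \cite{New,OS,DM}. It allows a weight that depends on an arbitrarily large explored region, which will be essential.

\begin{prop}\label{prop:tail}
Let $\Phi\in[0,p^2]$ be a function of $t$ and of the answers of Phase 1, which vanishes if $t<t_*$ or $i\in U$. For $0\le\Delta\le1$,
\[
\E\big[\Phi\,\ind{N_i(t)\ge m>N_i(t+\Delta)}\big]\le C\ell^{7/2}\Delta\sqrt{nm}\;\E\big[\Phi\,\ind{N_i(t)\ge m}\big]+\negl .
\]
\end{prop}

\begin{proof}
Let $F=\Phi\,\ind{N_i(t+x)\ge m}$, which is a function of $t$ and of the answers, and let $f(x)=\E F$. Differentiating the likelihood $L$ in $x$ gives
\[
-hf'(x)=\E\Big[F\sum_q\frac h\tau(\omega_q-\pi_q)\Big].
\]
Now integrate \eqref{eq:VL} by parts, for each complete sequence of answers and each $q$. This gives
\[
\E[FZ]=\E\Big[F\sum_q\sum_{r\ge q}c_{qr}(\omega_r-\pi_r)\Big].
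\]
Consequently $-hf'(x)=\E[F(Z+M)]$, where
\[
M=\sum_q\beta_q(\omega_q-\pi_q),\qquad\beta_q=\frac h\tau-\sum_{q'\le q}c_{q'q}.
\]

Put $x_q=|R_q-s|/\tau$. On the good event, $c_{qq}=(h/\tau)\psi_q\rho_q^2(1+O(\sqrt{\ell/n}))$ and $|\psi_q-1|\le\tau x_q/(2h)$. So $|h/\tau-c_{qq}|\le C+x_q$ when $R_q\ge s/2$. The same bound holds when $R_q<s/2$, because then $x_q$ is much larger than $h/\tau$. By \eqref{eq:side} and Proposition \ref{prop:few}, applied to both endpoints of $q$, we have $\sum_{q'<q}|c_{q'q}|\le C$. Thus $|\beta_q|\le C+x_q$.

If $x_q>K\ell$, then $|\omega_q-\pi_q|\le e^{-x_q}$ on $\mathcal G$. Up to a negligible error, we can therefore restrict the sum $M$ to the queries with $|\beta_q|\le C\ell$. Given $(X,Y,t)$, the restricted sum is a martingale with increments at most $C\ell$. On the good event, its predictable variation is at most $C\ell^2\sum_q\pi_q\le C\ell^2(m+\ell)$.

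Freedman's inequality \cite{Fre} bounds by $2\exp(-y^2/(2v+2ay))$ the probability that a martingale with increments at most $a$ deviates by $y$ while its predictable variation is at most $v$. Together with Proposition \ref{prop:Z}, it gives $|Z+M|\le C\ell^2\sqrt m$ outside an event of negligible probability. Since $1/h=K\sqrt n\,\ell^{3/2}$, we obtain
\[
-f'(x)\le C\ell^{7/2}\sqrt{nm}\,f(x)+\negl .
\]
Integrate over $[0,\Delta]$, using $f(x)\le f(0)$.
\end{proof}

\subsection{Stability of all the cuts}

Large merges do occur, so a dendrogram cannot be stable at all levels without some adjustment of the level. We show instead that a short interval of levels contains at most one significant merge. This is the idea behind the modulus of continuity in Skorokhod space \cite{Bil}.

Let $D(t)=|P_t|$. Call $t$ \emph{regular} if $t\ge t_*$ and all the blocks of $P_t$ have size at most $b$. The $W_e$ are almost surely distinct. For $e=\{v,w\}$, the jump of $D$ at $W_e$ is
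\[
J_e=N_v(W_e)N_w(W_e)\,\ind{B_v(W_e)\ne B_w(W_e)} .
\]
From $x^2\le4\binom x2+1$, we get
\begin{equation}\label{eq:sizes}
N_i(t)^2\le4D(t)+1,\qquad J_e\le2D(W_e)+1 .
\end{equation}

\begin{prop}\label{prop:two}
Let $1/n\le\Delta\le1$. For every fixed $t$,
\begin{equation}\label{eq:one}
\E\Big[\ind{t\text{ regular}}\,\frac{D(t)-D(t+\Delta)}{1+D(t)}\Big]\le C\ell^{9/2}\Delta\sqrt{nb}.
\end{equation}
Moreover, $\E T\le C\ell^{11/2}\Delta\sqrt{nb}$, where
\[
T=\sum_e\ind{W_e\text{ regular}}\,\frac{J_e\,\big(D(W_e)-D(W_e+\Delta)\big)}{(1+D(W_e))^2}.
\]
\end{prop}

\begin{proof}
The denominators depend on the whole graph. We estimate them during Phase 1 from random seeds, a variant of the ghost field of \cite{AB}.

\textbf{Random seeds.} At a regular level, the largest block size lies in $[M/2,M]$ for some $M\in\{2,4,8,\dots\}$ with $M\le2b$. There are at most $C\ell$ such $M$, and we bound the contribution of each. Put $\eta=\ell^{7/2}\Delta\sqrt{nb}$. Let $\Gamma$ contain each vertex independently with probability $1/M$. Write $D=D(t)$ and
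\[
Q=M^2+M\sum_{j\in\Gamma}(N_j(t)-1).
\]
For $a\in\{1,2\}$, we claim that
\begin{align}
\E_\Gamma[Q^{-a}]&\le C(1+D)^{-a},\label{eq:up}\\
\E_\Gamma\big[Q^{-a}\ind{\Gamma\cap B=\emptyset}\big]&\ge c(1+D)^{-a}.\label{eq:low}
\end{align}
The first bound always holds. The second holds for every block $B$, provided that the largest block size lies in $[M/2,M]$.

Indeed, $Q-M^2$ has mean $2D$, and is a sum of independent terms in $[0,M\sqrt{2D}]$. Chernoff's bound gives
\[
\E_\Gamma Q^{-a}\le(1+D)^{-a}+M^{-2a}\exp\big(-\sqrt{2D}/(8M)\big),
\]
which implies \eqref{eq:up}. For \eqref{eq:low}, the event $\Gamma\cap B=\emptyset$ has probability at least $1/4$. Given this event, $Q$ has mean at most $M^2+2D\le C(1+D)$ by \eqref{eq:sizes}, and Jensen's inequality applies.

\textbf{A fixed level.} When all the blocks have size at most $M$,
\begin{equation}\label{eq:split}
2\big(D(t)-D(t+\Delta)\big)=\sum_i\big(N_i(t)-N_i(t+\Delta)\big)=\sum_i\sum_{m=2}^M\ind{N_i(t)\ge m>N_i(t+\Delta)}.
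\end{equation}
Take $\mathcal A=\Gamma$. By \eqref{eq:low}, in the term $(i,m)$ we may replace $(1+D)^{-1}$ by $CQ^{-1}\ind{i\notin U}$. We then drop the restriction on the block sizes, and apply Proposition \ref{prop:tail} conditionally on $\Gamma$. Since $\sum_i\sum_{m\ge2}\ind{N_i(t)\ge m}=2D$, the contribution of $M$ is at most $C\eta\,\E[D/Q]+\negl$. This is at most $C\eta$ by \eqref{eq:up}, which proves \eqref{eq:one}.

\textbf{The level of a merge.} Fix $e=\{v,w\}$ and $t=W_e$. All the weights below include the factor $\ind{t\ge t_*}$. We split the sum over $i$ in \eqref{eq:split}.

For $i\notin B_v(t)\cup B_w(t)$, take $\mathcal A=\Gamma\cup\{v,w\}$ and $\Phi=J_eQ^{-2}\ind{i\notin U}$. The same argument bounds the contribution of these terms by $C\eta\,\E[J_eDQ^{-2}]+\negl$.

The terms $i\in B_v(t)$ sum to at most $x^2-y^2$, where $x=N_v(t)$ and $y=N_v(t+\Delta)$. We have
\[
x(x^2-y^2)\le x^3-y^3=\sum_{m=2}^M\big(m^3-(m-1)^3\big)\ind{x\ge m>y}.
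\]
Take $\mathcal A=\Gamma\cup\{w\}$, the root $v$, and $\Phi=N_w(t)Q^{-2}\ind{v\notin U}$. Here $v\notin U$ means that $B_v(t)\ne B_w(t)$ and $\Gamma\cap B_v(t)=\emptyset$. By \eqref{eq:low} and Proposition \ref{prop:tail}, the contribution is at most
\[
C\eta\,\E[\Phi x^3]+\negl\le C\eta\,\E[J_ex^2Q^{-2}]+\negl .
\]
The terms $i\in B_w(t)$ are symmetric.

By \eqref{eq:sizes} and \eqref{eq:up}, each of these bounds is at most $C\eta\,\E[J_e/(1+D(W_e))]+\negl$. Finally, \eqref{eq:sizes} and a telescoping sum give
\[
\sum_e\frac{J_e}{1+D(W_e)}\le3\sum_e\log\frac{1+D(W_e)+J_e}{1+D(W_e)}\le6\ell .\qedhere
\]
\end{proof}

We can now state the main theorem. It concerns the observable set of levels
\[
\Lambda=\big\{\lambda\ge n^{-1/2}:\ \text{all the modules of }\Pi_{\lambda-\delta}\text{ have size at most }b\big\}.
\]
The bound $n^{-1/2}$ is the noise level of a single entry of $S$, and the margin $\delta$ is $o(n^{-1/2})$ when $\eps\to0$.

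\begin{theorem}\label{thm:main}
For all $n,p,k,b$ and all $\Sigma\succeq\sigma^2I$ with unit diagonal, the following bounds hold with $\eps=(kb\log^{15}(np)/n)^{1/2}$ and $C=C(\sigma)$.
\begin{enumerate}
\item[(i)] For every fixed $\lambda$, $\ \E\big[\ind{\lambda\in\Lambda}\,d(\Pi_\lambda,\tilde\Pi_\lambda)\big]\le C\eps$.
\item[(ii)] All the cuts are reproduced simultaneously:
\[
\E\sup_{\lambda\in\Lambda}\ \min_{\pm}\ d\big(\Pi_\lambda,\tilde\Pi_{\lambda\pm\delta/2}\big)\le C\eps^{1/3}.
\]
\item[(iii)] The distance between two cuts is determined by their dimensions:
\[
\E\sup_{\lambda\in\Lambda,\ \lambda'\ge0}\big|d(\Pi_\lambda,\tilde\Pi_{\lambda'})-d_{\dim}(\Pi_\lambda,\tilde\Pi_{\lambda'})\big|\le C\eps^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event \eqref{eq:close}.

(i) Put $t=\lambda-\delta/4$, which is regular if $\lambda\in\Lambda$. Both partitions lie between $P_{t+\delta/2}$ and $P_t$. Their distance is thus at most $2(D(t)-D(t+\delta/2))/(1+D(t))$, and \eqref{eq:one} applies.

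(ii) Define $T$ with $\Delta=3\delta/2$, so that $\E T\le C\eps$. By Jensen's inequality, it suffices to bound the supremum by $CT^{1/3}$. We may assume $T\le c$. For $\lambda\in\Lambda$, put $P^\pm=P_{\lambda\pm3\delta/4}$ and $N=1+|P^-|$. Then
\begin{equation}\label{eq:chain}
P^+\subset\tilde\Pi_{\lambda+\delta/2}\subset\Pi_\lambda\subset\tilde\Pi_{\lambda-\delta/2}\subset P^-\subset\Pi_{\lambda-\delta}.
\end{equation}
We may assume $P^+\ne P^-$. The merges leading from $P^+$ to $P^-$ occur at regular levels, within $\Delta$ of each other. Let $J$ be the largest of their jumps, and $J'$ the sum of the others. Summing over these merges,
\begin{equation}\label{eq:rest}
J'(J+J')\le(J+J')^2-\sum_eJ_e^2=\sum_{e\ne f}J_eJ_f\le2TN^2 .
\end{equation}
In particular $J'\le\sqrt{2T}N$. By \eqref{eq:sizes}, $J\le2(|P^+|+J')+1$. Since $N=1+|P^+|+J+J'$ and $T$ is small, it follows that $N\le6(1+|P^+|)$.

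The largest merge joins two blocks $A$ and $B$. Let $A_0\subset A$ and $B_0\subset B$ be the largest blocks of $P^+$ that they contain, and let $x=|A\setminus A_0|$. At least $x|A|/2$ pairs of $A$ are missing from $P^+$, so $x|A|\le2J'$. By \eqref{eq:sizes} and \eqref{eq:rest},
\[
(x|B|)^3\le x|A|\cdot|A||B|\cdot|B|^2\le2J'\cdot J\cdot4N\le16TN^3 .
\]
The same holds with $A$ and $B$ exchanged. Hence $P^-\setminus P^+$ consists of the pairs joining $A_0$ to $B_0$, and of at most $CT^{1/3}N$ other pairs.

A partition between $P^+$ and $P^-$ contains either all or none of the pairs joining $A_0$ to $B_0$. If $\Pi_\lambda$ contains none, the same is true of $\tilde\Pi_{\lambda+\delta/2}$. If it contains all, so does $\tilde\Pi_{\lambda-\delta/2}$. One of these two partitions therefore differs from $\Pi_\lambda$ by at most $CT^{1/3}N$ pairs. If $|\Pi_\lambda|\ge1$, then $N\le12|\Pi_\lambda|$ and we are done. If $|\Pi_\lambda|=0$, then $\tilde\Pi_{\lambda+\delta/2}=\Pi_\lambda$.

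(iii) Let $\Pi'$ be the cut of the second dendrogram given by (ii). Since $\Pi'$ and $\tilde\Pi_{\lambda'}$ are nested,
\[
d(\Pi_\lambda,\tilde\Pi_{\lambda'})\le d(\Pi_\lambda,\Pi')+d_{\dim}(\Pi',\tilde\Pi_{\lambda'})\le2d(\Pi_\lambda,\Pi')+d_{\dim}(\Pi_\lambda,\tilde\Pi_{\lambda'}).
\]
We conclude with $d_{\dim}\le d$.
\end{proof}

The theorem allows $p$ to grow exponentially in a power of $n$. Because of the supremum, part (iii) applies to every rule that selects a level in $\Lambda$, however it uses the data. When $\eps\to0$, the selected modules are stable if and only if their dimension is stable in relative terms.

\subsection{Stability after model selection}

Let $\hat\Sigma=Y^\top Y/n$, and let $\mathcal L(\Pi)=n\sum_B\log\det\hat\Sigma_B$, summed over the modules. Up to a constant, this is minus twice the maximal log-likelihood of the block-diagonal model. The criterion used in practice in \cite{DG} is, after rescaling,
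\begin{equation}\label{eq:crit}
\mathcal L(\Pi)+\kappa|\Pi| .
\end{equation}
BIC corresponds to $\kappa=\log n$, while the slope heuristic computes $\kappa$ from the data.

Fix $\lambda_0$. Let $\hat\Pi(\kappa)$ minimize \eqref{eq:crit} over $\{\Pi_\lambda:\lambda\ge\lambda_0\}$, and let $\hat D(\kappa)=|\hat\Pi(\kappa)|$. This nonincreasing curve is the one plotted in the dimension jump method. Define $\tilde{\mathcal L}$, $\tilde\Pi(\kappa)$ and $\tilde D(\kappa)$ in the same way from $\tilde Y$.

\begin{theorem}\label{thm:select}
Let $n\to\infty$ with $\sigma$ fixed, and let $\eta=\eta_n\in(0,1]$. Let $\kappa,\tilde\kappa>0$ be penalty constants, which may depend on the data. Assume that:
\begin{enumerate}
\item[(a)] with probability tending to one, $\lambda_0\in\Lambda$, and for both samples and all penalty constants in $[\kappa e^{-\eta},\kappa e^\eta]$ the minimum is attained at some level $\lambda\ge\lambda_0+\delta$;
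\item[(b)] $\displaystyle\sqrt\eps+\frac{b^2+kp/\kappa}{\hat D(\kappa)}+\Big|\frac{\tilde\kappa}\kappa-1\Big|=o_{\P}(\eta)$.
\end{enumerate}
Then
\[
d\big(\hat\Pi(\kappa),\tilde\Pi(\tilde\kappa)\big)\le\frac{\hat D(\kappa e^{-\eta})-\hat D(\kappa e^{\eta})}{\hat D(\kappa)}+o_{\P}(1).
\]
\end{theorem}

\begin{proof}
The smallest singular value of an $n\times j$ standard Gaussian matrix is below $\sqrt n-\sqrt j-x$ with probability at most $e^{-x^2/2}$ \cite{DS}. Since $b\ell=o(n)$, a union bound applies. With probability tending to one, all principal submatrices of size at most $b$ of both sample covariance matrices are therefore $\succeq\sigma^2I/4$.

We apply $\log\det A'-\log\det A\le\operatorname{tr}(A^{-1}(A'-A))$ to each module, in both directions. For every partition with modules of size at most $b$, it bounds $|\mathcal L-\tilde{\mathcal L}|$ by $4/\sigma^2$ times the sum of the squared norms of the $2k$ exchanged rows. This is $O_{\P}(kp)$.

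In the proof of Theorem \ref{thm:main}, we have $J\le b^2$ and $J'\le\sqrt{2T}N$. So, uniformly in $\lambda\in\Lambda$,
\[
|P^-|\le(1+\alpha)|P^+|+Cb^2,\qquad\text{where }\alpha=C\sqrt T=o_{\P}(\eta).
\]
Let $\varphi(u)$ and $\tilde\varphi(u)$ be the minimal values of the two criteria with penalty constant $u$. Suppose that $\Pi_\lambda$, with $\lambda\ge\lambda_0+\delta$, attains $\varphi((1+\alpha)u)$. By \eqref{eq:chain}, the candidate $\tilde\Pi_{\lambda-\delta/2}$ is coarser than $\Pi_\lambda$, and has dimension at most $(1+\alpha)|\Pi_\lambda|+Cb^2$. Coarsening can only decrease $\tilde{\mathcal L}$, because it enlarges the model. The inclusions between $P^+$ and $P^-$ also hold with the samples exchanged. Thus, whenever $u$ and $(1+\alpha)u$ lie in $[\kappa e^{-\eta},\kappa e^\eta]$,
\[
\tilde\varphi(u)\le\varphi((1+\alpha)u)+E,\qquad\varphi(u)\le\tilde\varphi((1+\alpha)u)+E,
\]
where $E=O_{\P}(kp)+C\kappa b^2=o_{\P}(\eta\kappa\hat D(\kappa))$.

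The functions $\varphi,\tilde\varphi$ are concave, with supergradients $\hat D,\tilde D$. With $u=\kappa e^{-\eta/2}$, we get
\begin{align*}
(\tilde\kappa-u)\tilde D(\tilde\kappa)\le\tilde\varphi(\tilde\kappa)-\tilde\varphi(u)
&\le\varphi\big((1+\alpha)\tilde\kappa\big)-\varphi\Big(\frac u{1+\alpha}\Big)+2E\\
&\le\Big((1+\alpha)\tilde\kappa-\frac u{1+\alpha}\Big)\hat D(\kappa e^{-\eta})+2E .
\end{align*}
Hence $\tilde D(\tilde\kappa)\le(1+o_{\P}(1))\hat D(\kappa e^{-\eta})$. The chord between $\tilde\kappa$ and $\kappa e^{\eta/2}$ gives in the same way $\tilde D(\tilde\kappa)\ge\hat D(\kappa e^\eta)-o_{\P}(\hat D(\kappa))$.

The claim is trivial if $\hat D(\kappa e^{-\eta})>2\hat D(\kappa)$. Otherwise, these two bounds prove it for $d_{\dim}$, and Theorem \ref{thm:main}(iii) transfers it to $d$.
\end{proof}

For example, take BIC, $k=1$, a fixed $\eta$ and a selected dimension of order at least $p$. Then (b) holds if $b\ell^{15}=o(n)$ and $b^2=o(p)$.

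The leading term in the theorem is computed from the first sample alone, and is small unless $\hat D$ drops sharply near $\kappa$. When $\hat D(\kappa)\ge1$, its minimum with $1$ is at most $3\log\frac{1+\hat D(\kappa e^{-\eta})}{1+\hat D(\kappa e^{\eta})}$, whose integral against $d\kappa/\kappa$ is $O(\eta\ell)$. For $\eta=o(1/\ell)$, the exceptional constants therefore have vanishing logarithmic measure.

\section{Examples}\label{sec:examples}

We now show that the restriction on $kb$ is needed, first for the dendrogram and then for the selected clustering. In this section $S$ is the sample covariance matrix, $n\to\infty$, $k\le n/2$ and $\theta=\sqrt{k/n}$.

\subsection{Design of the examples}

Take an even number $\nu$ of vertices, with $\log\nu=O(\log n)$. Give each vertex three half-edges, and match the half-edges uniformly at random. Our multigraph is the disjoint union of $\nu^5$ independent copies.

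There is one variable for each vertex and one for each half-edge, so $p=4\nu^6$. All variances are $1$. A vertex has covariance $1/5$ with each of its half-edges, and two matched half-edges have covariance $1/10$. All other covariances vanish. By diagonal dominance, $\Sigma\succeq\frac25I$. Probabilities below include the choice of the multigraph, and averaging then provides deterministic matrices $\Sigma$ with the same conclusions.

With probability tending to one, $S$ and $\tilde S$ are entrywise within $1/30$ of $\Sigma$. For levels $\lambda$ near $1/10$, the modules are then the clusters of the \emph{open} edges, with four variables per vertex. An edge $e$ is open if the entry $S_e$ between its two half-edges exceeds $\lambda$. Different edges involve independent variables, so the pairs $(S_e,\tilde S_e)$ are i.i.d.\ and independent of the multigraph. Define $\lambda(\gamma)$ by
\[
\P\big(S_e>\lambda(\gamma)\big)=(1-\gamma)/2 .
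\]

Given the column of one half-edge, $S_e$ is Gaussian. This shows that the density of $S_e$ is at most $C\sqrt n$. We also have
\begin{equation}\label{eq:flip}
\P\big(S_e>\lambda(0)\ge\tilde S_e\big)\ge c\theta .
\end{equation}
To see this, write $S_e=U+V$ and $\tilde S_e=U+\tilde V$, where $V,\tilde V$ are the centered contributions of the exchanged rows. These three variables are independent. By the same conditioning, the density of $U$ is at least $c\sqrt n$ within $C/\sqrt n$ of $1/10$. The median $\lambda(0)$ is $1/10+O(n^{-1/2})$. By the Paley--Zygmund and Chebyshev inequalities, with probability at least $c$ we have $V-\tilde V\ge c\sqrt k/n$ and $|V|,|\tilde V|\le C\sqrt k/n$. Integrating over $U$ gives \eqref{eq:flip}.

The next proposition uses classical path counting, and an exploration as in \cite{NP}.

\begin{prop}\label{prop:perc}
Let $\gamma,\gamma'>0$ tend to $0$, with $\nu\min(\gamma,\gamma')^3\to\infty$. With probability tending to one:
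\begin{enumerate}
\item[(a)] $cp/\gamma\le|\Pi_{\lambda(\gamma)}|\le Cp/\gamma$;
\item[(b)] $|\Pi_{\lambda(\gamma)}\cap\tilde\Pi_{\lambda(\gamma')}|\le Cp\big(\theta^{-1}+(\nu\gamma^3\gamma')^{-1}\big)$;
\item[(c)] $\Pi_{\lambda(2\gamma)}$ has at least $c\gamma p$ more modules than $\Pi_{\lambda(\gamma)}$;
\item[(d)] the modules of $\Pi_{\lambda(\gamma)}$ have size at most $C\gamma^{-2}\log n$;
\item[(e)] for integers $m=o(\nu)$ with $m^3\ge\nu^2\log^2n$, the modules of $\Pi_{\lambda(-m/(100\nu))}$ have size at most $4(m+1)$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Path counting.} The counts in (a)--(c) are sums of $\nu^5$ independent terms of size $O(\nu^2)$. By Chebyshev's inequality, their averages are within $1$ of their means with probability tending to one. It thus suffices to estimate expectations in one copy.

The expected number of directed self-avoiding paths with $r\ge1$ edges is
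\[
3\nu\,2^{r-1}\prod_{j=1}^r\frac{3(\nu-j)}{3\nu-2j+1},
\]
and the product lies between $1-O(r^2/\nu)$ and $1$. At level $\lambda(\gamma)$, the expected number of open paths is therefore $(3/2+o(1))\nu/\gamma$.

A \emph{bypass} of a path joins two of its vertices, and uses none of its edges and none of its other vertices. A path with $r$ edges has $r+3$ free half-edges. Given the path, its expected number of bypasses with $j$ edges is at most $(r+3)^22^{j-1}/\nu$. So the expected number of paths open at level $\lambda(\gamma)$, with a bypass open at level $\lambda(\gamma')$ in either sample, is at most
\[
C\sum_r\nu(1-\gamma)^r\,\frac{(r+3)^2}{\nu\gamma'}\le\frac C{\gamma^3\gamma'} .
\]
An open path without an open bypass is the only open path between its endpoints. Taking $\gamma'=\gamma$ gives (a).

If two vertices are connected in both samples, then either one path is open in both, or the path in the first sample has a bypass open in the second. By \eqref{eq:flip}, an edge is open in both with probability at most $1/2-c\theta$. The first case thus contributes $O(\nu/\theta)$, which gives (b).

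On average, $3\nu\gamma/4$ edges open between the levels $\lambda(2\gamma)$ and $\lambda(\gamma)$. The number of those that do not merge two clusters is at most the number of open cycles. A given path closes into a cycle with probability $O(1/\nu)$, so this number has mean $O(1/\gamma)=o(\nu\gamma)$. This gives (c).

\textbf{Exploration.} Consider a level $\lambda(a)$ with $a=o(1)$. Explore a cluster by matching, at each step, one unmatched half-edge of the cluster. Call a vertex \emph{touched} if it is the root or has a matched half-edge. Let $u_j$ be the conditional probability, after $j$ steps, that the next partner belongs to a touched vertex. The number of unmatched half-edges of the cluster starts from $3$ and has bounded increments. Its conditional drift is at most
\[
-1+\tfrac{1-a}2(2-u_j)=-a-\tfrac{1-a}2u_j .
\]
For $a=\gamma$, Azuma's inequality bounds the probability of surviving $m\ge6/\gamma$ steps by $e^{-c\gamma^2m}$. A union bound gives (d).

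For (e), let $b_j$ count the steps among the first $j$ whose partner was at a touched vertex. Then
\[
u_j=\frac{j+2-3b_j}{3\nu-2j-1},
\]
which is $o(1)$ for $j\le m$. So $b_m\le m/12$ with probability $1-e^{-cm}$, and then $u_j\ge m/(12\nu)$ for $m/2\le j\le m$. For $a=-m/(100\nu)$, the drifts over $m$ steps sum to at most $-m^2/(100\nu)$. By Azuma's inequality, the probability of surviving $m$ steps is at most $e^{-cm}+e^{-cm^3/\nu^2}$. A union bound gives (e).
\end{proof}

\subsection{Instability of the dendrogram: how large can the modules be?}

\begin{theorem}\label{thm:sharp}
Let $1\le k\le n/\log^7n$ and $b=5(n/k)\log^{10}n$. There are matrices $\Sigma\succeq\frac25I$ with unit diagonal, at most four nonzero entries per row and $p\le n^{O(1)}$, and deterministic levels $\lambda$, such that $\P(\lambda\in\Lambda)\to1$ and
\[
\inf_{\lambda'\ge0}d(\Pi_\lambda,\tilde\Pi_{\lambda'})\longrightarrow1\quad\text{in probability.}
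\]
\end{theorem}

\begin{proof}
Put $L=\log n$. Take $\nu\sim\theta^{-3}L^7$, $\gamma=\theta/L$, $\gamma'=\theta/L^2$ and $\lambda=\lambda(\gamma)$. Then $\nu\gamma'^3\to\infty$. By Proposition \ref{prop:perc}(a), $|\Pi_\lambda|\asymp p/\gamma$.

If $\lambda'\ge\lambda(\gamma')$, then (b) gives $|\Pi_\lambda\cap\tilde\Pi_{\lambda'}|\le C|\Pi_\lambda|/L$. If $\lambda'\le\lambda(\gamma')$, then (a) gives $|\tilde\Pi_{\lambda'}|\ge cL|\Pi_\lambda|$. In both cases $d\ge1-C/L$.

The density bound shows that $\lambda-\delta\ge\lambda(-C\theta L^2)$. Let $m=\lceil\theta^{-2}L^{10}\rceil$. Then $m/\nu\sim\theta L^3\to0$ and $m^3/\nu^2\sim L^{16}$. By (e), the modules of $\Pi_{\lambda-\delta}$ have size at most $4(m+1)\le b$.
\end{proof}

For $k=1$, modules of size $n\log^{O(1)}n$ can thus be destroyed by replacing a single observation, wherever the second dendrogram is cut.

\subsection{Instability of a selected clustering}

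The unstable levels in this example occupy a very short interval, and one might hope that model selection avoids them. In fact the criterion moves towards them. Each merge improves it by an amount of order $n$, and the penalty cannot offset this until the clusters are nearly critical.

\begin{theorem}\label{thm:bic}
Let $b\le n$, $\kappa_0\ge1$ and $k\le n/2$ satisfy
\[
\frac{k}{\kappa_0+(n/b)\log n}\longrightarrow\infty .
\]
On each sample, minimize \eqref{eq:crit} over all the single linkage partitions with modules of size at most $b$. The two penalty constants may be any functions of the data with values in $[0,\kappa_0]$. There are matrices $\Sigma\succeq\frac25I$ with unit diagonal, at most four nonzero entries per row and $p\le n^{O(1)}$, for which the two selected partitions satisfy $d\to1$ and $\mathrm{ARI}\to0$ in probability.
\end{theorem}

\begin{proof}
Take $\nu=2n^9$ and $\gamma'=n^{-2}$. By Proposition \ref{prop:perc}(a), both partitions at level $\lambda(\gamma')$ have dimension at least $cpn^2$, so both have a module larger than $b$. The selected partitions therefore refine them. By (b), with both parameters equal to $\gamma'$, the selected partitions share at most $Cp/\theta$ pairs.

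Choose $\gamma$ with $\kappa_0/n+(\log n)/b\ll\gamma^2\ll\theta^2$. By (d), $\Pi_{\lambda(\gamma)}$ is a candidate. By (c), at least $c\gamma p$ merges lead from $\Pi_{\lambda(2\gamma)}$ to it. Each joins two modules $A,B$ along a pair with sample correlation at least $1/16$. The ratio $\det S_{A\cup B}/(\det S_A\det S_B)$ is the product of the $1-r_j^2$, where the $r_j$ are the canonical correlations. It is thus at most $1-1/256$. Hence every $\Pi\subset\Pi_{\lambda(2\gamma)}$ satisfies
\[
\mathcal L(\Pi)\ge\mathcal L(\Pi_{\lambda(\gamma)})+cn\gamma p .
\]
The penalty of $\Pi_{\lambda(\gamma)}$ is at most $C\kappa_0p/\gamma=o(n\gamma p)$. So the selected partition contains $\Pi_{\lambda(2\gamma)}$, and has dimension at least $cp/\gamma$. This gives $d\ge1-C\gamma/\theta\to1$. Since $b=o(p)$, the ARI tends to $0$.
\end{proof}

With $b=n$, the candidates are all the single linkage partitions for which the maximum likelihood estimator exists. BIC is then unstable as soon as $k/\log n\to\infty$. The same holds for any calibration with a constant at most $\log^{O(1)}n$, for a polylogarithmic $k$.

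\section{Discussion and conclusion}\label{sec:disc}

The experiments of \cite{DGM} link the stability of single linkage to the presence of a modular structure. Theorems \ref{thm:main} and \ref{thm:sharp} make this precise. The true covariance need not be block-diagonal. It suffices that the observed modules have size well below $n/k$, and no larger order suffices in general, up to logarithmic factors. For one replaced observation, this is also the size at which the block-diagonal likelihood degenerates. Theorem \ref{thm:bic} shows that stability of the full method cannot hold unconditionally, even for a polylogarithmic number of replacements. It gives a reason to bound the size of the candidate modules.

Several points are not settled here. The powers of the logarithm and the exponent $1/3$ are not optimized, and the bounds are not numerically informative for a few dozen observations. Theorem \ref{thm:select} covers the slope heuristic only when the two calibrated constants are close, which we assume rather than prove. Theorem \ref{thm:bic} does not decide the case of exactly one replaced observation. Finally, all our results concern the modules, and the stability of the edges selected inside them in Step 2 remains open.

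\end{document}
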